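# Sharp Error Rates of Total Variation Models for Multiplicative Noise Removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the worst-case mean squared error of several total variation (TV) models for multiplicative noise. The true and restored images are periodic $n\times n$ arrays with values in $(0,1]$. The true image has TV at most $\delta$ per pixel, where $\delta\ge1/n$ is small, and the noise is independent Gamma noise of fixed shape $K\ge1$. With the best regularization parameter, the error has order $\delta\log(1/\delta)$ if TV acts on $\log u$, and order $\delta^{2/(2+\gamma)}$ if it acts on $u^\gamma$, $0<\gamma\le1$. Thus the logarithmic model is minimax up to a logarithm, while the image-domain model of Aubert and Aujol has the slower rate $\delta^{2/3}$. We also find the rate of the model of Liu and Lu for every penalty weight, and show that it is inconsistent when the weight is fixed. The lower bounds hold for all regularization parameters and all stationary points at once. The upper bounds hold for global minimizers, and for all stationary points if $K\ge2$. For the Aubert-Aujol model the condition $K\ge2$ is necessary.

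**AMS subject classifications:** 62G05, 62C20, 68U10, 94A08

**Key words:** Multiplicative noise, total variation, minimax rate, nonconvex model, stationary point.

## 1. Introduction

A variational method restores an image by balancing its fit to the data against its roughness. For additive noise the standard choice is the Rudin-Osher-Fatemi (ROF) model [10], whose accuracy is well understood. If the true image has total variation (TV) at most $\delta$ per pixel, then the mean squared error has order $\delta$ up to logarithmic factors, and no estimator does essentially better [5, 12]. See [16] for finer results.

In radar and ultrasound imaging the noise is multiplicative. One observes $f=u\eta$, where $\eta$ has a Gamma distribution with mean one and shape $K$, the number of looks. Up to constants, the negative log-likelihood of an intensity $t$ is

$$g(t,f)=\log t+\frac ft. \tag{1.1}$$

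Many models use (1.1) and differ in the domain where TV acts. Aubert and Aujol [1] regularize $u$ itself, which gives the nonconvex AA model. Denis *et al.* [3] regularize the amplitude $u^{1/2}$, and Yun and Woo [15] the root $u^{1/m}$. Shi and Osher [13] regularize $\log u$, which gives the convex SO model; see also [2] and the penalized variant [4]. Liu and Lu [7] argue that the logarithmic domain oversmooths. They return TV to the image domain and couple it to the likelihood by a quadratic penalty of weight $\alpha$. We call this the LL model. They prove convergence of an alternating algorithm under the constraint $u\le2f$, and observe that without this constraint their results depend little on the initial guess.

These models have been compared mainly by experiment. Risk bounds are available for convex trend filtering in exponential families [11], and for speckle regression with other function classes and estimators [6, 9]. To our knowledge, the risk of the nonconvex models above has not been determined.

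In this paper we determine it. We consider $n\times n$ images with values in $(0,1]$ and TV at most $\delta$ per pixel, where $1/n\le\delta\le\delta_0$. The noise is independent across pixels, $K\ge1$ is fixed, and restorations are confined to $(0,1]$. The rates are given in Table 1, where $C_*$ is a sufficiently large constant depending on $K$.

Table 1: The worst-case mean squared error $\rho$ and a regularization parameter $\lambda_*$ attaining it.

| Model | $\rho$ | $\lambda_*$ |
|---|---|---|
| TV of $\log u$ (SO) | $\delta\log(1/\delta)$ | $C_*\log(1/\delta)$ |
| TV of $u^\gamma$, $0<\gamma\le1$ (AA: $\gamma=1$) | $\delta^{2/(2+\gamma)}$ | $\delta^{-\gamma/(2+\gamma)}$ |
| LL, $\alpha>1$ | $\alpha^{-1}+\delta^{2/3}$ | $\delta^{-1/3}$ |
| LL, $0<\alpha\le1$ | $\alpha^2+\delta\log(1/\delta)$ | $C_*\alpha\log(1/\delta)$ |

With constants depending only on $K$ and $\gamma$, we prove the following.

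1. For $\lambda=\lambda_*$, global minimizers have expected error at most $C\rho$ (Theorem 3.1).
2. If $K\ge2$, the same holds for all stationary points (Theorem 4.1). Neither the constraint $u\le2f$ nor a good initial guess is needed. For the AA model this fails whenever $K<2$ (Theorem 5.2).
3. For each model there is an image on which, with high probability, every stationary point for every $\lambda$ has error at least $c\rho$ (Theorem 5.1). Even tuning $\lambda$ with knowledge of the true image does not help.

Every estimator has worst-case error at least $c\delta$ (Proposition 5.1). Hence the logarithmic domain is nearly optimal, and every positive power loses a power of $\delta$. The LL model with fixed $\alpha$ is inconsistent even on a constant image. These are worst-case statements and do not rank the models on a particular picture. The loss for the AA model comes from dark regions, and its test image has intensities between $\delta^{1/3}$ and $1/2$.

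Our noise estimate refines the pseudoinverse argument of Hütter and Rigollet [5]. Bounding all stationary points through their first-order condition follows Loh and Wainwright [8]. To reach $K=2$ we test that condition with the area closing [14] of the restored image.

Section 2 defines the models. Sections 3 and 4 bound the error of global minimizers and of stationary points, and Section 5 gives the lower bounds.

## 2. The variational models and their stationary points

Pixels are indexed by $i\in(\mathbb Z/n\mathbb Z)^2$, and $N=n^2$. As in [7], we use

$$D_iy=(y_{i+e_1}-y_i,\ y_{i+e_2}-y_i),\qquad \|y\|_{TV}=\sum_i\|D_iy\|_2.$$

Let $\Omega=(0,1]^N$. The true image $u$ belongs to

$$\mathcal F(\delta)=\{u\in\Omega:\|u\|_{TV}\le\delta N\},\qquad 1/n\le\delta\le\delta_0.$$

We observe $f_i=u_i\eta_i$, where the $\eta_i$ are independent with density proportional to $s^{K-1}e^{-Ks}$, $K\ge1$. The error of a restored image $x$ is $\mathrm{MSE}(x)=N^{-1}\|x-u\|_2^2$.

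For $0<\gamma\le1$ put $\Phi(t)=t^\gamma/\gamma$, and for $\gamma=0$ put $\Phi(t)=\log t$. The *$\gamma$-model* is

$$\min_{x\in\Omega}\ \sum_i g(x_i,f_i)+\lambda\|\Phi(x)\|_{TV}. \tag{2.1}$$

The *LL model*, with $v=e^z$, $\alpha=\alpha_1$ and $\lambda=\alpha_2$ in the notation of [7], is

$$\min_{x\in\Omega,\ v>0}\ \sum_i g(v_i,f_i)+\alpha\|x-v\|_2^2+\lambda\|x\|_{TV}. \tag{2.2}$$

For (2.2) we set $\gamma=1$ and $\varepsilon=(2\alpha)^{-1/2}$. For (2.1) we set $\varepsilon=0$ and $v=x$. Allowing $x_i=0$ in (2.2) changes nothing, since truncation shows that the minimizer in $x$ is at least $\min(1,\min_i v_i)$. Both models have global minimizers by coercivity.

Unless stated otherwise, the positive constants $c,C,\delta_0$ depend only on $K$ and $\gamma$. In particular they do not depend on $\alpha$.

A *dual field* of $y$ is a field $q$ with $\|q_i\|_2\le1$ and $q_i\cdot D_iy=\|D_iy\|_2$ for all $i$.

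**Definition 2.1** (Stationary point). *An image $x\in\Omega$ is stationary if $y=\Phi(x)$ has a dual field $q$ such that*

$$\Psi_i+\lambda(D^\top q)_i\le0,\quad\text{with equality if }x_i<1. \tag{2.3}$$

*Here $\Psi_i=(x_i-f_i)/x_i^{1+\gamma}$ for (2.1). For (2.2) we require that, for some $v_i>0$,*

$$\Psi_i=2\alpha(x_i-v_i)=(v_i-f_i)/v_i^2. \tag{2.4}$$

Every local minimizer is stationary. So is every accumulation point of the algorithm of [7], run on $[0,1]^N$ from any initial guess. Indeed, each step lowers the energy by at least $\alpha\|x^{(k)}-x^{(k-1)}\|_2^2$, and $v^{(k)}$ stays in a compact subset of $(0,\infty)^N$. Hence an accumulation point minimizes (2.2) in each variable separately.

In both models $v_i$ lies between $x_i$ and $f_i$, and $|(D^\top q)_i|\le4$. Therefore

$$\Psi_i=\frac{x_i-f_i}{v_i^{1+\gamma}+\varepsilon^2}\le\min(4\lambda,f_i^{-\gamma}),\qquad \Psi_i\ge-4\lambda\ \text{ if }x_i<1. \tag{2.5}$$

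Moreover, if $h_i\ge0$ wherever $x_i=1$, then

$$\langle\Psi,h\rangle+\lambda\langle q,Dh\rangle\le0. \tag{2.6}$$

## 3. Error of the global minimizers

Write $\|Dy\|_1=\sum_i\|D_iy\|_1$, so that $\|y\|_{TV}\le\|Dy\|_1\le\sqrt2\|y\|_{TV}$. Let $P(S)=\|D1_S\|_1$. For a nondecreasing absolutely continuous $\varphi$ on $[0,1]$, the coarea formula reads

$$\|D\varphi(x)\|_1=\int_0^1\varphi'(t)P(x>t)\,dt.$$

The isotropic TV has no such formula, and the next lemma replaces it. The *stencil* of $i$ is $\{i,i+e_1,i+e_2\}$.

**Lemma 3.1.** *Let $q$ be a dual field of $y$. If $h$ is a convex nondecreasing function of $y$ on the stencil of $i$, then*

$$q_i\cdot D_ih\ge2^{-1/2}\max_k(h_i-h_{i+e_k})_+. \tag{3.1}$$

*If this hypothesis holds on every stencil, possibly with different functions, then*

$$\langle q,Dh\rangle\ge\tfrac16\|Dh\|_1. \tag{3.2}$$

*Furthermore, for every $b\in\mathbb R$,*

$$\|y\|_{TV}-\|\min(y,b)\|_{TV}\ge\tfrac16\|D(y-b)_+\|_1. \tag{3.3}$$

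*Proof.* If $D_iy=0$, both sides of (3.1) vanish. Otherwise $q_i=D_iy/\|D_iy\|_2$, and both terms of $q_i\cdot D_ih$ are nonnegative. Choose $l$ maximizing $|y_{i+e_l}-y_i|$, so that $|q_{i,l}|\ge2^{-1/2}$. For each $k$ we have $|h_{i+e_l}-h_i|\ge(h_i-h_{i+e_k})_+$. This follows from monotonicity if $y_{i+e_l}<y_i$, and from convexity and monotonicity otherwise. This proves (3.1).

By periodicity, $\sum_{i,k}(h_i-h_{i+e_k})_+=\frac12\|Dh\|_1$. Summing (3.1) gives (3.2), since $4\sqrt2<6$.

Finally, put $h=(y-b)_+$ and $y^s=\min(y,b)+sh$. For $s>0$ we have $h=(y^s-b)_+/s$. By (3.2), the convex function $s\mapsto\|y^s\|_{TV}$ has slope at least $\frac16\|Dh\|_1$ on $(0,1)$. This gives (3.3). $\square$

Next we estimate the part of the noise that the perimeter does not control:

$$X(\xi,\mu)=\max_S\Big(\Big|\sum_{i\in S}\xi_i\Big|-\mu P(S)\Big),\qquad 0\le X(\xi,\mu)\le\|\xi\|_1.$$

**Lemma 3.2.** *Let the $\xi_i$ be independent and centered.*

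*(1) If $\mathbb Ee^{|\xi_i|/b}\le2$, then $\mathbb EX(\xi,\mu)\le CN(e^{-c\mu}+\mu/n)$ for all $\mu>0$, with constants depending on $b$.*

*(2) For every $r>0$ there are $c_r,C_r>0$ with the following property. If $\mu\ge2$, $|\xi_i|\le c_r\mu$ and $\mathbb E\xi_i^2\le\mu^{2/3}$, then $\mathbb EX(\xi,\mu)\le C_rN(\mu^{-r}+\mu/n)$.*

*Proof.* Part (1) is trivial for $\mu<2$, so let $\mu\ge2$. At the frequency $k\in(-n/2,n/2]^2$, the eigenvalue of $D^\top D$ is at least $16|k|^2/N$. Let $\Pi$ project onto the frequencies $|k|\le ne^{-\mu}$, and put $p=D(D^\top D)^{-1}(I-\Pi)\xi$. Then $\xi=D^\top p+\Pi\xi$, so

$$X(\xi,\mu)\le\sum_e(|p_e|-\mu)_++\|\Pi\xi\|_1,$$

where $e$ runs over the $2N$ entries of $p$. The rank of $\Pi$ is at most $C(1+Ne^{-2\mu})$. By Cauchy-Schwarz,

$$\mathbb E\|\Pi\xi\|_1\le CN(e^{-\mu}+1/n)\max_i(\mathbb E\xi_i^2)^{1/2},$$

which suffices in both cases.

Each $p_e$ has the form $\sum_ja_j\xi_j$. Fourier inversion and Parseval's identity give, with an absolute constant $C_0$,

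$$\max_j|a_j|\le\frac1{4n}\sum_{k\ne0}|k|^{-1}\le C_0,\qquad \sum_ja_j^2\le\frac1{16}\sum_{|k|>ne^{-\mu}}|k|^{-2}\le C_0\mu.$$

For $s>0$ we have $\mathbb E(|p_e|-\mu)_+\le s^{-1}e^{-s\mu}\,\mathbb E(e^{sp_e}+e^{-sp_e})$.

In case (1), $\mathbb Ee^{\pm sp_e}\le e^{Cs^2\mu}\le e^{s\mu/2}$ for a small constant $s$, and the claim follows.

In case (2), take $s=(r+1)\mu^{-1}\log\mu$ and $c_r=1/(4C_0(r+1))$. The inequality $e^z\le1+z+z^2e^{|z|}$ gives

$$\log\mathbb Ee^{\pm sp_e}\le s^2\cdot C_0\mu\cdot\mu^{2/3}\cdot\mu^{1/4}\le C_r.$$

Hence $\mathbb E(|p_e|-\mu)_+\le C_r\mu^{-r}$. $\square$

We apply this lemma level by level. Suppose that $W_i$ is Lipschitz, $W_i(u_i)=0$ and $W_i'(t)=t^\beta\xi_i(t)$ with $\beta\ge0$. Then

$$W_i(x_i)=\int_0^1t^\beta\xi_i(t)(1_{x_i>t}-1_{u_i>t})\,dt.$$

Consequently, for $\kappa\ge0$, $\mu>0$ and all $x\in\Omega$,

$$\Big|\sum_iW_i(x_i)\Big|\le\mu\int_0^1t^{\beta+\kappa}P(x>t)\,dt+2\mu\delta N+2\int_0^1t^\beta X(\xi(t),\mu t^\kappa)\,dt. \tag{3.4}$$

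The last term does not depend on $x$.

**Lemma 3.3.** *Consider the SO model, or the LL model with $\alpha\le1$, and let $\lambda=\lambda_*$. Then $\mathbb E\sup\mathrm{MSE}(x)\le C\rho$, where the supremum is over all stationary points.*

*Proof.* For the SO model put $m_i(t)=\min(u_i/t,2)$ and $w_i(t)=m_i(t)(t^2-u_i^2)$. Then $|w_i'(t)|\le10t$ and

$$(1-f_i/t)(t^2-u_i^2)\ge(1-\eta_im_i(t))(t^2-u_i^2)\ge(t-u_i)^2-(\eta_i-1)w_i(t).$$

Take $h=x^2-u^2$ in (2.6). Since $x^2=e^{2y}$, (3.2) gives

$$\|x-u\|_2^2+\frac\lambda3\int_0^1tP(x>t)\,dt\le2\lambda\delta N+\sum_i(\eta_i-1)w_i(x_i).$$

Now (3.4) with $\beta=1$, $\kappa=0$ and Lemma 3.2(1) give the bound $C(\lambda\delta+e^{-c\lambda})$.

For the LL model put $\mu=\lambda/(2\alpha)$ and take $h=x-u$. By Young's inequality,

$$\tfrac12\|x-u\|_2^2+\mu\|x\|_{TV}\le\mu\delta N+\tfrac12\|v-f\|_2^2+\sum_i(\eta_i-1)u_i(x_i-u_i).$$

By (2.4), $|v_i-f_i|\le2\alpha(1+\eta_i)^3$. Now (3.4) with $\beta=\kappa=0$ gives the bound $C(\alpha^2+\mu\delta+e^{-c\mu})$. In both cases a large $C_*$ completes the proof. $\square$

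In the rest of this section and in Section 4, the lemmas concern the $\gamma$-model with $\gamma>0$ and the LL model with $\alpha>1$. We take $\lambda=\lambda_*$ and put

$$\tau=\lambda^{-1/\gamma},\qquad \mathcal P(x)=\int_0^1t^{1+\gamma}P(x>t)\,dt.$$

Then $\lambda\delta=\tau^2\ge\delta$, and $\rho$ is comparable to $\tau^2+\varepsilon^2$. The letter $\Xi$ denotes a nonnegative random variable, possibly different at each occurrence, which does not depend on $x$ and satisfies $\mathbb E\Xi\le CN\rho$.

**Lemma 3.4.** *Let $t,v,f>0$ and $\Psi=2\alpha(t-v)=(v-f)/v^2$. Then $R=t^2\Psi-(t-f)$ satisfies*

$$-\varepsilon\le R\le C\varepsilon(f/t+t/f)^{3/2}.$$

*If $v$ minimizes $g(\cdot,f)+\alpha(t-\cdot)^2$, then also $R\le C\varepsilon(1+f/t+\log_+(t/f))^{3/2}$.*

*Proof.* Put $Q=\Psi(t+v)$. From $t-v=\varepsilon^2\Psi$ and $v-f=v^2\Psi$ we get

$$R=(t-v)(Q-1),\qquad |t-v|^2\le\varepsilon^2|Q|.$$

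Since $t-v$ and $Q$ have the same sign, $R<0$ forces $0<Q<1$. Thus $-\varepsilon\le R\le\varepsilon(1+|Q|)^{3/2}$. If $f\ge t$, then $|Q|\le2f/t$. If $f<t$, then $0<Q\le(t+v)/v\le2t/f$.

Suppose that $f<t$ and $v$ is a minimizer. If $v\ge t/2$, then $Q\le3$. Otherwise $t+v\le3(t-v)$, and

$$Q\le6\alpha(t-v)^2\le6\big(g(t,f)-g(v,f)\big)\le6\log(t/f).\qquad\square$$

**Lemma 3.5.** *Every global minimizer satisfies $\|x-u\|_2^2\le\Xi$.*

*Proof.* Let $G_i(t)=g(t,f_i)$ for (2.1), and $G_i(t)=\min_{v>0}\{g(v,f_i)+\alpha(t-v)^2\}$ for (2.2). In the second case $G_i(t)-\alpha t^2$ is concave. Hence $G_i$ is locally Lipschitz, and $G_i'(t)=2\alpha(t-v)$ almost everywhere, with $v$ a minimizer.

*Step 1: comparison.* For $0<\sigma<1$ let $x^\sigma=\max(\min(x,\sigma),u1_{u>\sigma})\in\Omega$. The TV of a maximum is at most the sum of the TVs. Thus minimality, (3.3) and the coarea formula give

$$\sum_i\big(G_i(x_i)-G_i(x_i^\sigma)\big)+\frac\lambda6\int_\sigma^1t^{\gamma-1}P(x>t)\,dt\le\lambda\frac{\sigma^\gamma}{\gamma}P(u>\sigma)+\lambda\int_\sigma^1t^{\gamma-1}P(u>t)\,dt.$$

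Note that $x_i^\sigma=u_i$ for $\sigma<u_i$, and $x_i^\sigma=\min(x_i,\sigma)$ otherwise. Integrating against $2\sigma\,d\sigma$, we obtain

$$\sum_iJ_i+\frac\lambda6\mathcal P(x)\le CN\tau^2,\qquad J_i=\int_{u_i}^{x_i}G_i'(t)\max(t,u_i)^2\,dt. \tag{3.5}$$

We now fix a pixel and drop its index. Let $0<\theta\le1/2$.

*Step 2: $x\le\theta u$.* Put $k(r)=\log r+\eta/r-\eta$, whose minimum is $k(\eta)=1+\log\eta-\eta\le0$. We have $J=u^2(G(x)-G(u))$ and $G(u)\le g(u,f)$. If $v\le2\theta u$, then $J\ge u^2\inf_{r\le2\theta}k(r)$. The other case occurs only for (2.2), and then

$$J\ge u^2k(\eta)+\alpha\theta^2u^4\ge u^2\big(k(\eta)+1/\theta\big)-\frac1{4\alpha\theta^4}.$$

Define $Z=\min\{1,\ \inf_{r\le2\theta}k(r),\ k(\eta)+1/\theta\}$. Then $k(\eta)\le Z\le1$, so $Z$ has an exponential moment. Also $Z\to1$ as $\theta\to0$. By dominated convergence we may fix $\theta$ with $\mathbb EZ\ge1/2$. We have shown that

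$$J\ge u^2Z-C\varepsilon^2. \tag{3.6}$$

*Step 3: $x\ge\theta u/2$.* Put $m(x)=\int_u^x\max(1,u/t)^2dt$, so that $1\le m'\le C$ in this range. Then

$$J=\int_u^x\big(t-f+R(t)\big)m'(t)\,dt,$$

where $R=0$ for (2.1) and $R$ is as in Lemma 3.4 for (2.2). Use the lower bound on $R$ if $x\ge u$, and the second upper bound if $x<u$. Young's inequality gives

$$J\ge c(x-u)^2+(1-\eta)um(x)-C\varepsilon^2(1+\eta+|\log\eta|)^3. \tag{3.7}$$

*Step 4: summation.* Let $\chi(t)$ be $0$ for $t\le\theta u/2$, $1$ for $t\ge\theta u$, and linear in between. Put

$$W(t)=(1-\eta)\chi(t)um(t)+(Z-\mathbb EZ)(1-\chi(t))u^2.$$

Combining (3.6) and (3.7) with weights $1-\chi(x)$ and $\chi(x)$, we get for all $x$

$$J\ge c(x-u)^2+W(x)-C\varepsilon^2(1+\eta+|\log\eta|)^3.$$

The functions $\chi um$ and $(1-\chi)u^2$ vanish at $u$, and their derivatives are bounded by $Cu1_{t\ge\theta u/2}\le Ct$. So Lemma 3.2(1) applies to $W_i'(t)/t$. Use (3.4) with $\beta=1$, $\kappa=\gamma$ and $\mu=\lambda/6$. Since $\int_0^1te^{-c\lambda t^\gamma}dt\le C\tau^2$ and $\lambda/n\le\tau^2$, we obtain

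$$\Big|\sum_iW_i(x_i)\Big|\le\frac\lambda6\mathcal P(x)+\Xi.$$

Together with (3.5), this proves the lemma. $\square$

Lemmas 3.3 and 3.5 give the first upper bound.

**Theorem 3.1.** *Let $K\ge1$, $1/n\le\delta\le\delta_0$ and $u\in\mathcal F(\delta)$. For each model in Table 1 with $\lambda=\lambda_*$,*

$$\mathbb E\sup\{\mathrm{MSE}(x):x\text{ is a global minimizer}\}\le C\rho.$$

## 4. Error of the stationary points

A stationary point may follow $f$ down at isolated dark pixels. Each such pixel can contribute a term of order $\lambda$ to (2.6), which is too large when $K$ is near $2$. We therefore fill these holes before testing.

Throughout this section $K\ge2$. Let $M$ be a large integer, to be fixed in terms of $K$ and $\gamma$. Only the constants $C_M$, $\delta_0$ and the bound on $\mathbb E\Xi$ may depend on it. The set of *dark* pixels is

$$\mathcal D=\{i:f_i^{-\gamma}\ge\lambda/(6M)\}.$$

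Since $\mathbb P(\eta\le r)\le Cr^2$, there is $C_M\ge1$ with

$$\mathbb P(i\in\mathcal D)\le C_M(\tau/u_i)^2. \tag{4.1}$$

Two pixels are *adjacent* if they lie in a common stencil, and components refer to this relation.

**Definition 4.1** (Area closing). *Let $\tilde x_i$ be the least $t\ge x_i$ for which the component of $i$ in $\{x\le t\}$ has more than $M$ pixels. If $x_i<\tilde x_i$, the component $A$ of $i$ in $\{x<\tilde x_i\}$ is called a hole, and $c_A=\tilde x_i$ is its level.*

**Lemma 4.1.** *(1) On each stencil, $\tilde x$ is the maximum of $x$ and a constant. Every component of $\{\tilde x\le t\}$ has more than $M$ pixels.*

*(2) A hole $A$ has at most $M$ pixels, $\tilde x=c_A$ on $A$, and some pixel $k$ adjacent to $A$ has $x_k=\tilde x_k=c_A$. No stencil meets two holes.*

*(3) If $x$ is stationary, then every hole meets $\mathcal D$, and $0\le\sum_{i\in A}\Psi_i\le5\lambda|A\cap\mathcal D|$.*

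*Proof.* (1) Let $j$ minimize $x$ on a stencil containing $k$. For $t\ge x_k$, the pixels $j$ and $k$ lie in the same component of $\{x\le t\}$. Hence $\tilde x_k=\max(x_k,\tilde x_j)$. Also, $\{\tilde x\le t\}$ is the union of the components of $\{x\le t\}$ with more than $M$ pixels.

(2) For $t$ just below $c_A$, the set $A$ is a component of $\{x\le t\}$ with at most $M$ pixels. At $t=c_A$ it lies in a component with more than $M$ pixels. This gives the first three assertions. By (1), two holes meeting one stencil have the same level, so they coincide.

(3) Let $h=(\Phi(c_A)-y)1_A$. On each stencil $h$ is either $0$ or $(\Phi(c_A)-y)_+$. Apply (3.2) to $-y$ and $-q$. Since $x<1$ on $A$,

$$\sum_{i\in A}\Psi_ih_i=-\lambda\langle q,Dh\rangle\ge\frac\lambda6\max h.$$

So $\Psi_j\ge\lambda/(6M)$ for some $j\in A$, and $j$ is dark by (2.5). On each stencil $1_A$ is a nonincreasing function of $y$, whence $\sum_A\Psi_i=-\lambda\langle q,D1_A\rangle\ge0$. Finally, (2.5) bounds this sum by $4\lambda|A\cap\mathcal D|+\lambda/6$. $\square$

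A set without small components cannot collect many dark pixels cheaply.

**Lemma 4.2.** *There is $\pi_0=\pi_0(M)>0$ with the following property. Let a random set $B$ contain each pixel independently with probability at most $\pi$, where $1/n\le\pi\le\pi_0$. Then there is a random variable $U$ with $\mathbb EU\le CN\pi^2$ such that*

$$|S\cap B|\le CM^{-1/2}P(S)+C\pi|S|+U$$

*for every set $S$ whose components all have more than $M$ pixels. The constant $C$ is absolute.*

*Proof.* Put $L=\pi^{-1/4}$, and measure distances in the maximum norm. Call a point of $B$ *crowded* if two other points of $B$ lie within distance $L$. The expected number of crowded points is at most $N\pi(CL^2\pi)^2\le CN\pi^2$.

A component of $S$ with at most $L$ pixels contains at most two uncrowded points of $B$. It meets at least $\sqrt M$ rows or at least $\sqrt M$ columns and fills none, so its perimeter is at least $\sqrt M$. Together these components contain at most $2M^{-1/2}P(S)$ uncrowded points.

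For the other components put $s=\lceil\pi^{-17/32}\rceil$. If $\pi_0$ is small, then $4s\le n$. Partition the grid into rectangles $Q$ with sides between $s$ and $2s$. Their $s$-neighborhoods $Q^*$ have bounded overlap. Call $Q$ *overfull* if $|Q\cap B|>16\pi s^2$. By Chernoff's bound this has probability at most $e^{-\pi s^2}\le C\pi^2$. Let $U$ be the number of crowded points plus the total size of the overfull rectangles.

If a component with more than $L$ pixels meets $Q$, then $|S\cap Q^*|\ge L$. By the isoperimetric inequality in $Q^*$, either $|S\cap Q^*|\ge s^2$, or the number $P(S;Q^*)$ of boundary edges in $Q^*$ is at least $c\sqrt L$. If $Q$ is not overfull, it follows that

$$|Q\cap B|\le16\pi|S\cap Q^*|+C\pi^{1/16}P(S;Q^*).$$

Take $\pi_0^{1/16}\le M^{-1/2}$ and sum over $Q$. $\square$

Let $\phi(t)=t^{2+\gamma}/(2+\gamma)$. It is a convex increasing function of $\Phi(t)$, and $\|D\phi(x)\|_1=\mathcal P(x)$.

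**Lemma 4.3.** *If $M$ is large enough, there are random functions $W_i$, not depending on $x$, with the following properties.*

*(1) If $x$ is stationary, and $i\notin\mathcal D$ or $x_i\ge u_i$, then*

$$\Psi_i\big(\phi(x_i)-\phi(u_i)\big)\ge c(x_i-u_i)^2+W_i(x_i)-C\varepsilon^2(1+\eta_i)^3.$$

*(2) $W_i(t)\le C(1+\eta_i)u_i(u_i+|t-u_i|)$ for all $i$ and $t$.*

*(3) $|\sum_iW_i(x_i')|\le\frac\lambda{12}\mathcal P(x')+\Xi$ for all $x'\in\Omega$.*

*Proof.* Fix $i$, drop the index, and write $J=\Psi(\phi(x)-\phi(u))$. Put $Y=\eta^{-\gamma}$ if $\eta<1$ and the pixel is not dark, and $Y=0$ otherwise. Then

$$Y\le\lambda u^\gamma/(6M),\qquad \mathbb EY^{3/2}\le\mathbb E\eta^{-3/2}<\infty. \tag{4.2}$$

Let $Z=\frac1{32}1_{1\le\eta\le2}-Y1_{\eta<\theta}$. We can fix $\theta\le1/2$, independently of $M$, so that $\mathbb EZ\ge c$. Assume now the hypothesis of (1).

Suppose that $x\le\theta u$. Then $\phi(u)-\phi(x)$ lies between $u^{2+\gamma}/4$ and $u^{2+\gamma}$. By (2.5), $J\ge0$ if $f\ge x$, and $J\ge-u^2Y1_{\eta<\theta}$ if $f<x$. If $1\le\eta\le2$, then $-\Psi\ge u/(8u^{1+\gamma}+2\varepsilon^2)$. Since $\varepsilon=0$ or $\gamma=1$, this gives $J\ge(u^2-\varepsilon^2)/32$. In all cases

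$$J\ge u^2Z-\varepsilon^2. \tag{4.3}$$

Suppose that $x\ge\theta u/2$. Put $m(t)=(\phi(t)-\phi(u))/t^{1+\gamma}$. In this range

$$\frac13\le m'(t)=\frac{1+(1+\gamma)(u/t)^{2+\gamma}}{2+\gamma}\le C_1.$$

We have $J=(x-f+R)m(x)$, where $R=0$ for (2.1). For (2.2), Lemma 3.4 gives $R\ge-\varepsilon$, and $R\le C\varepsilon\eta^{3/2}$ if $f\ge x$. If $f<x<u$, it gives $R\le C\varepsilon\eta^{-3/2}$, while (2.5) gives $R\le x^2/f\le uY$. Set $T=\min(C\varepsilon\eta^{-3/2}/u,Y)$, so that $u\,\mathbb ET\le C\varepsilon$. By Young's inequality,

$$J\ge c(x-u)^2+(1-\eta)um(x)-C_1(T-\mathbb ET)u(u-x)_+-C\varepsilon^2(1+\eta)^3. \tag{4.4}$$

With $\chi$ defined as in Lemma 3.5, put

$$W(t)=(1-\eta)\chi(t)um(t)+\Big[(Z-\mathbb EZ)(1-\chi(t))u^2-C_1(T-\mathbb ET)\chi(t)u(u-t)_+\Big].$$

Combining (4.3) and (4.4) proves (1). Part (2) follows from $Z\le1/32$, $\mathbb EZ\ge0$, $T\ge0$ and $\mathbb ET\le C$.

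For (3), note that the three deterministic factors in $W$ vanish at $u$ and have derivatives bounded by $Cu1_{t\ge\theta u/2}$. Apply (3.4) with $\beta=1$, $\kappa=\gamma$ and $\mu=\lambda/24$, once to the first term and once to the bracket. The first term is handled by Lemma 3.2(1), as before.

For the bracket put $\mu_t=\lambda t^\gamma/24$. By (4.2), its normalized derivative satisfies

$$|\xi_i(t)|\le C(1+\mu_t/M),\qquad \mathbb E\xi_i(t)^2\le C(1+\mu_t)^{1/2}.$$

If $M$ is large, Lemma 3.2(2) applies with $r=3/\gamma$ whenever $\mu_t$ exceeds a constant. For smaller $\mu_t$ we use $X\le\|\xi\|_1$. Hence

$$\mathbb EX(\xi(t),\mu_t)\le CN\big(\min(1,\tau/t)^3+\lambda/n\big).$$

Its integral against $t\,dt$ is at most $CN\tau^2$. $\square$

**Theorem 4.1.** *Let $K\ge2$, $1/n\le\delta\le\delta_0$ and $u\in\mathcal F(\delta)$. For each model in Table 1 with $\lambda=\lambda_*$,*

$$\mathbb E\sup\{\mathrm{MSE}(x):x\text{ is stationary}\}\le C\rho.$$

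*Proof.* By Lemma 3.3 we may assume that $\gamma>0$, and that $\alpha>1$ for the LL model. Take $h=\phi(\tilde x)-\phi(u)$ in (2.6). By Lemma 4.1(1) and (3.2),

$$\sum_i\Psi_i\big(\phi(\tilde x_i)-\phi(u_i)\big)+\frac\lambda6\mathcal P(\tilde x)\le N\tau^2. \tag{4.5}$$

Call a pixel *exceptional* if it lies in a hole, or if it is dark and $x_i<u_i$. Call the other pixels *regular*, and let $\Sigma$ be the sum of $(x_i-u_i)^2$ over them.

*Step 1: it suffices to bound $\Sigma$.* Let $V$ be the sum of $(1+\eta_i)^2u_i^2$ over the pixels within distance $M$ of $\mathcal D$. We have $\mathbb E[(1+\eta_i)^21_{j\in\mathcal D}]\le C\,\mathbb P(j\in\mathcal D)$, by independence if $i\ne j$ and by negative correlation if $i=j$. Using (4.1) and $u_i^2\le2u_j^2+2|u_i-u_j|$, we get $\mathbb EV\le C_MN(\tau^2+\delta)\le C_MN\tau^2$.

At an exceptional pixel outside the holes, $|x_i-u_i|\le u_i$. In a hole, both $|x_i-u_i|$ and $|\tilde x_i-u_i|$ are at most $u_i+u_k+|x_k-u_k|$, with $k$ as in Lemma 4.1(2). All these pixels lie within distance $M$ of $\mathcal D$, and each $k$ serves at most $6M$ pixels. Hence

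$$\|x-u\|_2^2+\|\tilde x-u\|_2^2\le C_M(\Sigma+V). \tag{4.6}$$

*Step 2: regular pixels.* Here $\tilde x_i=x_i$, and Lemma 4.3(1) applies. Extend the sum of $W_i(\tilde x_i)$ to all pixels by part (2), and then use part (3). The contribution of the regular pixels to (4.5) is at least

$$c\Sigma-\frac\lambda{12}\mathcal P(\tilde x)-C\sqrt V\,\|\tilde x-u\|_2-\Xi. \tag{4.7}$$

*Step 3: exceptional pixels.* In a hole $A$, replace each $u_i$ by $\min_Au$. By (2.5) this costs at most $4\lambda M$ times the oscillation of $u$ on $A$, and these oscillations sum to at most $\|Du\|_1$. Lemma 4.1(3) and (2.5) now show that the exceptional pixels contribute at least $-5\lambda I-C_MN\tau^2$, where

$$I=\sum_{j\in\mathcal D}\big(\phi(u_j)-\phi(\tilde x_j)\big)_+=\int_0^1t^{1+\gamma}|\mathcal D\cap S_t|\,dt,\qquad S_t=\{\tilde x\le t<u\}.$$

By Lemma 4.1(1), a component of $S_t$ with at most $M$ pixels is adjacent to $\{u\le t\}$. Such components therefore have total size at most $MP(u>t)$. The rest of $S_t$ has perimeter at most $P(\tilde x>t)+P(u>t)$.

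Apply Lemma 4.2 to that rest, with $B=\mathcal D\cap\{u>t\}$ and $\pi=C_M(\tau/t)^2\ge1/n$ from (4.1). This is possible except when $t\le C_M\tau$, and those levels contribute at most $C_MN\tau^2$ to $\lambda I$. Furthermore,

$$\lambda t^{1+\gamma}(\tau/t)^2\le\tau\quad(t\ge\tau),\qquad \int_\tau^1\lambda t^{1+\gamma}(\tau/t)^4\,dt\le\tau^2.$$

Hence

$$5\lambda I\le CM^{-1/2}\lambda\mathcal P(\tilde x)+C_M\tau\|\tilde x-u\|_1+\Xi. \tag{4.8}$$

Fix $M$ so large that Lemma 4.3 holds and $CM^{-1/2}\le1/12$. Then (4.5), (4.7) and (4.8) give

$$\Sigma\le C\big(\sqrt V+\tau\sqrt N\big)\|\tilde x-u\|_2+\Xi.$$

By (4.6) and Young's inequality, $\Sigma\le\Xi$. Using (4.6) again completes the proof. $\square$

## 5. Lower bounds

We begin with a bound that holds for every method.

**Proposition 5.1.** *Every estimator $x=x(f)$ satisfies $\sup_{u\in\mathcal F(\delta)}\mathbb E\,\mathrm{MSE}(x)\ge c\delta$.*

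*Proof.* Fix $\lfloor\delta N\rfloor$ pixels and give them independent values $1/2$ or $3/4$ with equal probability. Put $u_i=1/2$ elsewhere. All these images lie in $\mathcal F(\delta)$. The posterior of a random value depends only on its own $f_i$, and its expected variance is a positive constant. So the Bayes risk is at least $c\delta$. $\square$

The models have three further sources of error. A large $\lambda$ erases thin features, a small $\lambda$ leaves noise, and the penalty in (2.2) creates a bias.

Let $\ell\ge1$ be an integer with $6\ell\delta\le1$, and let $0<\tau\le1/4$. Index rows by the first coordinate, and choose $\lfloor\delta n\rfloor$ disjoint bands of $3\ell$ consecutive rows. The *striped image* $u^{\ell,\tau}$ equals $1/2$ on the middle $\ell$ rows of each band and $\tau$ elsewhere. It belongs to $\mathcal F(\delta)$. Put $\nu=1$ for (2.1) and $\nu=\min(1,\alpha)$ for (2.2).

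**Lemma 5.1.** *Let $u=u^{\ell,\tau}$. With probability at least $1-\delta$, every stationary point for every $\lambda>1152\nu\ell$ has $\mathrm{MSE}(x)\ge c\ell\delta$.*

*Proof.* By Chebyshev's inequality, with probability at least $1-\delta$ we have $\sum\eta_i\le6\ell n$ on every band. We show that each band then carries squared error greater than $\ell n/500^2$.

Suppose that some band does not. Then its three thirds contain rows $r_1<r_0<r_2$, on each of which $\sum|x_i-u_i|\le n/500$. Let $h=(y-\Phi(1/4))_+$ on the rows $r_1,\dots,r_2$, and $h=0$ elsewhere. Let $H(r)$ be the sum of $h$ over row $r$. Since $1\le\Phi'\le4$ on $[1/4,1]$,

$$0\le h\le3,\qquad H(r_0)\ge\frac n4-\frac n{500},\qquad H(r_1),H(r_2)\le\frac{4n}{500}.$$

Use (3.1) on the rows $r_1,\dots,r_2-1$, and $\|q_i\|_2\le1$ on the rows $r_1-1$ and $r_2$. This gives

$$\langle q,Dh\rangle\ge2^{-1/2}\big(H(r_0)-H(r_2)\big)-H(r_1)-3H(r_2)\ge n/8.$$

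Where $x_i>1/4$, the definition of $\Psi_i$ gives $-\Psi_i\le16\nu f_i\le8\nu\eta_i$. Hence (2.6) implies $\lambda n/8\le144\nu\ell n$, a contradiction. $\square$

**Lemma 5.2.** *Consider the LL model with $\alpha^2\ge\delta$. There is $t_0=t_0(K)\in(0,1)$ such that the following holds for the constant image $u\equiv t=t_0\min(1,\alpha^{-1/2})$. With probability at least $1-C\delta$, every stationary point for every $\lambda>0$ has $\mathrm{MSE}(x)\ge c\min(\alpha^2,\alpha^{-1})$.*

*Proof.* Put $s=\alpha t^2=t_0^2\min(\alpha,1)$ and $F(r)=r^2(1-r)$. At one pixel write $a=x/t$, $b=v/t$ and $\omega=2+\eta$. By (2.4),

$$b-\eta=2sb^2(a-b)=2sF(b)+2sb^2(a-1).$$

We claim that

$$b\le Y+3|a-1|,\qquad Y=\eta+2sF(\eta)+9s^2\omega^6. \tag{5.1}$$

If $a\le2$, then $b\le\omega$ and $|b-\eta|\le2s\omega^3$. The claim follows from $|F'|\le4\omega^2$ on $[0,\omega]$ and $2sb^2|a-1|\le s^2\omega^4+|a-1|$. If $a>2$, it follows from $b-\eta\le a\le2|a-1|$ and $-2sF(\eta)\le s^2\omega^6+1$.

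Now $\mathbb EF(\eta)=-2(K+1)/K^2$. For small $t_0$ we therefore have $\mathbb EY\le1-2s/K$. The variance of $Y$ is bounded and $s^2N\ge c/\delta$. So with probability at least $1-C\delta$, the average of the $Y_i$ is at most $1-s/K$.

Taking $h\equiv1$ in (2.6) gives $\sum a_i\le\sum b_i$. With (5.1), this yields $4N^{-1}\sum|a_i-1|\ge s/K$. Hence $\mathrm{MSE}(x)\ge t^2s^2/(16K^2)$. $\square$

For fixed $\alpha$, neither this image nor this bound depends on $n$. The LL model is therefore inconsistent.

**Theorem 5.1.** *Let $K\ge1$ and $1/n\le\delta\le\delta_0$. For each model in Table 1 there is $u\in\mathcal F(\delta)$ such that, with probability at least $1-C\delta$,*

$$\mathrm{MSE}(x)\ge c\rho\quad\text{for every }\lambda>0\text{ and every stationary point }x.$$

*Proof.* Lemma 5.2 covers the LL model with $\sqrt{\delta\log(1/\delta)}<\alpha<\delta^{-2/3}$. In the remaining cases we use a striped image with $\ell\delta\ge c\rho$. By Lemma 5.1, only $\lambda\le1152\nu\ell$ needs attention.

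Consider a pixel with $u_i=\tau$ and $x_i\le2\tau$. By (2.5), $\Psi_i\ge-4\lambda$. Therefore

$$v_i\le2\tau+4\lambda\varepsilon^2,\qquad f_i\le v_i+4\lambda v_i^{1+\gamma}. \tag{5.2}$$

*Case 1: the $\gamma$-model with $\gamma>0$, or the LL model with $\alpha\ge\delta^{-2/3}$.* Take $\tau=\delta^{1/(2+\gamma)}$ and $\ell=\lceil\tau^{-\gamma}\rceil$. Then (5.2) gives $v_i\le C\tau$ and $\eta_i\le r$ for a constant $r$. Put $p=\mathbb P(\eta>r)\ge c$.

*Case 2: the SO model, or the LL model with $\alpha^2\le\delta\log(1/\delta)$.* Take $\tau=1/4$ and $\ell=\lceil a\log(1/\delta)\rceil$ with $0<a\le1$. For the LL model, $\alpha\ell^3$ is bounded. So in both models (5.2) gives $\eta_i\le r=C_2\ell$, with an absolute constant $C_2\ge1$. Choose $a=1/(2KC_2)$. Then $p=\mathbb P(\eta>r)\ge ce^{-Kr}\ge c\delta^{1/2}$.

In both cases, Chebyshev's inequality shows that with probability at least $1-C\delta$, at least $pN/3$ pixels have $u_i=\tau$ and $\eta_i>r$. Each of them has $x_i>2\tau$. Hence $\mathrm{MSE}(x)\ge p\tau^2/3\ge c\rho$. $\square$

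Finally, we show that Theorem 4.1 does not extend to $K<2$.

**Theorem 5.2.** *Let $1\le K<2$ and $1/n\le\delta\le\delta_0$. For every $\lambda>0$ there is $u\in\mathcal F(\delta)$ such that, with probability at least $1-C\delta$, the AA model has a local minimizer with*

$$\mathrm{MSE}(x)\ge c\,\delta^{(2K-2)/(2K-1)}.$$

*The exponent is smaller than $2/3$, and it is zero for $K=1$.*

*Proof.* Put $\ell=\lfloor\delta^{-1/(2K-1)}/6\rfloor$. If $\lambda>1152\ell$, apply Lemma 5.1. Otherwise take $u\equiv1/4$. If $\lambda\le1$, then (5.2) shows that $x_i>1/2$ wherever $\eta_i>6$, so the error is at least a constant with the required probability.

Let $1<\lambda\le1152\ell$ and $B=\{i:f_i<1/(16\lambda)\}$. Minimize the AA energy subject to $x_i\le2f_i$ for $i\in B$. At $x_i=2f_i$ the derivative of $g$ is $1/(4f_i)>4\lambda$, so lowering $x_i$ would lower the energy. Thus the extra constraints are inactive, and $x$ is a local minimizer with $x_i<1/8$ on $B$. Taking $h=x^2$ in (2.6) and using (3.2), we find

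$$\sum_i(f_i-x_i)\ge\frac\lambda6\|D(x^2)\|_1. \tag{5.3}$$

Let $b=\lceil\lambda^K\rceil\le Cn$. Cut a Hamiltonian path of the grid into $\lfloor N/b\rfloor$ disjoint segments of $b$ pixels. Since $\mathbb P(i\in B)\ge c\lambda^{-K}$, the segments meet $B$ independently with probability at least $c$. With probability at least $1-C/n$, at least $cN/b$ segments meet $B$ and the average of $f$ is at most $1/4+\delta^{1/2}$.

On a segment meeting $B$, either $x\le3/16$ throughout, or $x^2$ varies by at least $5/256$. If the first alternative holds for half of these segments, then $\mathrm{MSE}(x)\ge c$. Otherwise $\|D(x^2)\|_1\ge cN\lambda^{-K}$, and (5.3) gives

$$\frac14-\frac1N\sum_ix_i\ge c\lambda^{1-K}-\delta^{1/2}\ge c'\delta^{(K-1)/(2K-1)}.$$

The last step uses $(K-1)/(2K-1)<1/3$. The Cauchy-Schwarz inequality completes the proof. $\square$

## 6. Conclusion

For images with values in $(0,1]$ and small TV per pixel, under independent Gamma noise, we have found the worst-case error of the power-domain, logarithmic and LL models up to constants. The logarithmic model is minimax up to a logarithm, whereas the AA model has rate $\delta^{2/3}$. The LL model is inconsistent for a fixed penalty weight. It matches the logarithmic rate exactly when $\alpha^2=O(\delta\log(1/\delta))$, a regime in which it is a small perturbation of the ROF model. With at least two looks, all stationary points attain these rates for $\lambda=\lambda_*$. With fewer, the AA model has local minimizers that do not. We have not determined how the constants depend on $K$, and we have not treated blur or correlated speckle.
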